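# Superlinear convergence of a hybrid semismooth quasi-Newton method: A proof by reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid semismooth quasi-Newton method of Mannel and Rund solves structured nonsmooth equations in Banach spaces. Under their assumptions of semismoothness, Hölder-type strict differentiability and uniform invertibility, it converges q-linearly from sufficiently accurate initial data. The convergence is q-superlinear if, in addition, the initial operator error is compact and the update parameters stay in a compact subset of $(0,2)$. We give a short, self-contained proof of this theorem in its full generality. The key observation is that, on a larger Hilbert space, a Broyden update is multiplication by a reflection. Superlinear convergence then follows because a compact operator maps orthonormal sequences to null sequences. The proof uses no dual spaces, weak convergence or collective compactness.

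**Keywords:** Semismooth Newton methods, Broyden's method, superlinear convergence, compact operators, reflections

## 1. Introduction

We study equations

$$H(q):=F(G(q))+\hat G(q)=0 \tag{P}$$

with semismooth mappings $G:Q\to U$ and $\hat G:Q\to V$ and a smooth mapping $F:U\to V$. Here $U$ is a real Hilbert space and $Q,V$ are real Banach spaces. Mannel and Rund [8] solve (P) by using generalized derivatives of $G$ and $\hat G$ together with Broyden-like approximations $B_k$ of $F'$. Their convergence theorem, in the form [7, Theorem 2.1], underlies the applications in [7]. It is restated below as Theorem 2.1, and our aim is to simplify its proof.

The difficult step is to show that $E_kv_k\to0$ in norm, where $E_k$ is the error of $B_k$ and $v_k$ is the normalized step in $U$. In finite dimensions this follows from an estimate in the Frobenius norm [1]. Griewank [3] treated Hilbert spaces and compact $E_0$. The simplest earlier argument that we know is due to Kelley and Sachs [6]; see also [5, 10]. It has three stages:

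1. For each functional $\ell$, a perturbed descent inequality for $E_k^*\ell$ is summed, which shows that $E_kv_k$ tends weakly to zero.
2. The whole family $(E_k)$ is shown to be collectively compact.
3. These two facts are combined to give convergence in norm.

We replace these stages by an exact identity. For the classical Broyden update it reads

$$E_kv_k=Kf_k,$$

where $K$ is a single, explicit compact operator and $(f_k)$ is orthonormal.

Adding coordinates to turn a contraction into an orthogonal operator is the dilation device of Halmos [4] and Schäffer [11]. We are not aware of an earlier use of it for Broyden's method. The linear convergence is proved by the bounded deterioration argument of [1]. The last step of the proof is a direct version of the sufficiency argument of Dennis and Moré [2].

The contributions of this paper are

- a representation of the Broyden-like update by reflections, which gives $E_kv_k\to0$ if $E_0$ is compact, the secant errors are square summable and the update parameters stay away from $0$ and $2$;
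- a complete proof of [7, Theorem 2.1] from this representation and one estimate for a single step, without using any result of [7, 8] or of quasi-Newton theory.

Section 2 contains the algorithm and the statements, and Section 3 contains the entire proof. Section 4 recovers the convergence rates for the two control problems of [7], and Section 5 concludes.

## 2. Setting, algorithm and main result

### 2.1. Setting and algorithm

We omit the subscripts of norms when the space is clear. The mapping $G$ is *semismooth at $\bar q$* with respect to $\partial G:Q\rightrightarrows\mathcal L(Q,U)$ if $\partial G$ has nonempty values and

$$\sup_{M\in\partial G(\bar q+h)}\|G(\bar q+h)-G(\bar q)-Mh\|=o(\|h\|)\qquad\text{as }h\to0.$$

The same definition applies to $\hat G$. For $\eta>0$, the mapping $F$ is *$\eta$-strictly differentiable at $\bar u$* if there are $A=F'(\bar u)\in\mathcal L(U,V)$ and $C_F>0$ such that, for all $u,u'$ near $\bar u$,

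$$\|F(u')-F(u)-A(u'-u)\|\le C_F\max\{\|u-\bar u\|,\|u'-\bar u\|\}^{\eta}\,\|u'-u\|. \tag{1}$$

**Algorithm 1** (Mannel and Rund). Take $q^0\in Q$, $B_0\in\mathcal L(U,V)$ and $0\le\sigma_{\min}\le\sigma_{\max}\le2$. Write $u^k:=G(q^k)$. For $k=0,1,2,\dots$:

1. Stop if $H(q^k)=0$.
2. Pick $M_k\in\partial G(q^k)$, $\hat M_k\in\partial\hat G(q^k)$ and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$.
3. Set $q^{k+1}:=q^k-(B_kM_k+\hat M_k)^{-1}H(q^k)$.
4. Set $s_u^k:=u^{k+1}-u^k$ and $y^k:=F(u^{k+1})-F(u^k)$. If $s_u^k=0$, keep $B_{k+1}:=B_k$. Otherwise set
$$B_{k+1}:=B_k+\sigma_k\,(y^k-B_ks_u^k)\,\frac{(s_u^k,\cdot)_U}{\|s_u^k\|^2}.$$

### 2.2. Assumptions and main result

**Assumption 1.** There are $\bar q\in Q$ and constants $C_M,C>0$ such that

- $H(\bar q)=0$;
- $G$ and $\hat G$ are semismooth at $\bar q$;
- $F$ is $\eta$-strictly differentiable at $\bar u:=G(\bar q)$, with derivative $A:=F'(\bar u)$;
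- for all $q$ near $\bar q$, $M\in\partial G(q)$ and $\hat M\in\partial\hat G(q)$, we have $\|M\|\le C_M$, and $AM+\hat M$ has an inverse of norm at most $C$.

**Theorem 2.1.** *Let Assumption 1 hold and fix $\beta\in(0,1)$.*

1) *There are $\delta,\varepsilon>0$ with the following property. If $\|q^0-\bar q\|<\delta$ and $\|B_0-F'(\bar u)\|<\varepsilon$, then Algorithm 1 is well-defined, and it either stops at $\bar q$ or produces an infinite sequence with*
$$\|q^{k+1}-\bar q\|\le\beta\|q^k-\bar q\|\qquad\text{for all }k.$$
*If moreover $\sigma_{\min},\sigma_{\max}\in(0,2)$ and $B_0-F'(\bar u)$ is compact, this sequence converges q-superlinearly.*

2) *Suppose that $F$ has a Gâteaux derivative near $\bar u$ that is continuous at $\bar u$, as is the case if $F$ has a Hölder continuous Fréchet derivative there. Then 1) also holds with $\|B_0-F'(u^0)\|<\varepsilon$ in place of $\|B_0-F'(\bar u)\|<\varepsilon$.*

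3) *Suppose that $F'(u^0)-F'(\bar u)$ is compact, as is the case for affine $F$. Then 1) also holds with compactness of $B_0-F'(u^0)$ in place of that of $B_0-F'(\bar u)$.*

We also obtain [7, Corollary 2.2].

**Corollary 2.2.** *Let Assumption 1 hold and let $q^k\to\bar q$ q-linearly (q-superlinearly). Then there are $L_G,L_F>0$ such that, for large $k$,*

$$\|u^k-\bar u\|\le L_G\|q^k-\bar q\|,\qquad\|F(u^k)-F(\bar u)\|\le L_F\|u^k-\bar u\|.$$

*Hence $(u^k)$ and $(F(u^k))$ converge r-linearly (r-superlinearly). If also $\|\hat G(q^k)-\hat G(\bar q)\|=O(\|q^k-\bar q\|)$, then $H(q^k)\to0$ r-linearly (q-superlinearly).*

## 3. Convergence analysis

### 3.1. The update as a reflection

Put

$$E_k:=B_k-A,\qquad v_k:=\frac{s_u^k}{\|s_u^k\|},\qquad r_k:=\frac{y^k-As_u^k}{\|s_u^k\|},$$

with $v_k:=0$ and $r_k:=0$ if $s_u^k=0$. The update in Algorithm 1 becomes

$$E_{k+1}=E_k-\sigma_k\,(E_kv_k-r_k)\,(v_k,\cdot)_U. \tag{2}$$

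We recall why a compact operator $K$ maps an orthonormal sequence $(f_k)$ to a null sequence. Suppose that $Kf_k\to z$ along a subsequence. The mean of the first $m$ vectors $f_k$ of that subsequence has norm $m^{-1/2}$, and its image tends to $z$. So $z=0$ is the only cluster point of the relatively compact sequence $(Kf_k)$.

**Lemma 3.1.** *Let $(E_k)\subset\mathcal L(U,V)$ satisfy (2) with $\|v_k\|\in\{0,1\}$ and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]\subset(0,2)$. If $E_0$ is compact and $\sum_k\|r_k\|^2<\infty$, then $\|E_kv_k\|\to0$.*

*Proof.* If $v_k=0$, then $E_kv_k=0$ and $E_{k+1}=E_k$. We may therefore discard these indices and assume $\|v_k\|=1$ for all $k$.

Let $X:=U\oplus\ell^2$ be the orthogonal sum, let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$, and put $\lambda_k:=(2/\sigma_k-1)^{1/2}$. Note that $\inf_k\lambda_k>0$. Define $K\in\mathcal L(X,V)$ by

$$K\Big(u+\sum_j t_je_j\Big):=E_0u+\sum_j t_j\,\frac{r_j}{\lambda_j}.$$

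Truncating the series gives compact operators, and these converge to $K$ in norm by the Cauchy–Schwarz inequality. Thus $K$ is compact.

The vector $n_k:=v_k-\lambda_ke_k$ satisfies $\|n_k\|^2=2/\sigma_k$. Hence

$$R_k:=I-\sigma_k\,n_k\,(n_k,\cdot)_X$$

is an orthogonal reflection, and it fixes $e_j$ for every $j\ne k$. Set $W_0:=I$ and $W_{k+1}:=W_kR_k$. We claim that

$$E_k=KW_k|_U.$$

This is clear for $k=0$. If it holds for $k$, then $W_ke_k=e_k$ gives $KW_kn_k=E_kv_k-r_k$, and so

$$KW_{k+1}=KW_k-\sigma_k\,(E_kv_k-r_k)\,(n_k,\cdot)_X. \tag{3}$$

On $U$ the right-hand side equals that of (2), which proves the claim.

Now evaluate (3) at $e_k$. With $f_k:=W_{k+1}e_k$ we obtain

$$\sigma_k\lambda_k\,(E_kv_k-r_k)=Kf_k-Ke_k. \tag{4}$$

The sequence $(f_k)$ is orthonormal, because $f_j=W_{k+1}e_j$ for all $j\le k$ and $W_{k+1}$ is orthogonal. So the right-hand side of (4) tends to zero. Since $\inf_k\sigma_k\lambda_k>0$ and $r_k\to0$, the assertion follows. □

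**Remark 1.** For $\sigma_k=1$ the reflection $R_k$ swaps $v_k$ and $e_k$. The update exchanges the error $E_kv_k$ for $r_k$ and stores the old error in a coordinate that is never touched again. In this case (4) reads $E_kv_k=Kf_k$.

### 3.2. An estimate for one step

From now on let Assumption 1 hold, and put $L:=C_M+1$.

**Lemma 3.2.** *There are $\rho>0$ and a nondecreasing function $\omega:[0,\rho]\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$ such that the following holds. Let $h:=q-\bar q$ satisfy $\|h\|\le\rho$, let $M\in\partial G(q)$ and $\hat M\in\partial\hat G(q)$, and let $E\in\mathcal L(U,V)$ satisfy $\|E\|\le1/(2CL)$. Then $w:=G(q)-\bar u$ satisfies $\|w\|\le L\|h\|$, the operator $\tilde M:=(A+E)M+\hat M$ is invertible, and*

$$\|h-\tilde M^{-1}H(q)\|\le2C\|Ew\|+\omega(\|h\|)\,\|h\|. \tag{5}$$

*Proof.* For small $\rho$, semismoothness and $\|M\|\le C_M$ give $\|w\|\le L\|h\|$. Since $\|EM\|\le1/(2C)$, the Neumann series shows that $\tilde M$ is invertible with $\|\tilde M^{-1}\|\le2C$. From $H(\bar q)=0$ we get

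$$
\begin{aligned}
\tilde Mh-H(q)=Ew&+(A+E)\big[Mh-w\big]+\big[Aw-F(\bar u+w)+F(\bar u)\big]\\
&+\big[\hat Mh-\hat G(q)+\hat G(\bar q)\big].
\end{aligned}
$$

By semismoothness and (1), each bracket is $o(\|h\|)$, uniformly in $M$ and $\hat M$. Applying $\tilde M^{-1}$ yields (5). □

### 3.3. Proof of the main result

*Proof of Theorem 2.1.* **Proof of 1), linear convergence:** Put $\varepsilon:=\beta/(8CL)$. Choose $\delta\in(0,\rho]$ so small that (1) holds on the closed ball of radius $L\delta$ about $\bar u$ and

$$\omega(\delta)\le\beta/2,\qquad 2C_F(L\delta)^\eta\le(1-\beta^\eta)\,\varepsilon.$$

Write $d_k:=\|q^k-\bar q\|$. We show by induction that, as long as the algorithm runs,

$$d_k\le\beta^k\delta,\qquad\|E_k\|\le(2-\beta^{k\eta})\,\varepsilon. \tag{6}$$

This holds for $k=0$. If it holds for $k$, then Lemma 3.2 applies to $q^k$ and $E_k$, and the right-hand side of (5) is at most

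$$(4CL\varepsilon+\beta/2)\,d_k=\beta d_k.$$

If $H(q^k)=0$, this forces $q^k=\bar q$. Otherwise $q^{k+1}$ is well-defined and $d_{k+1}\le\beta d_k$. Both $u^k$ and $u^{k+1}$ then lie within $L\beta^k\delta$ of $\bar u$, so (1) gives

$$2\|r_k\|\le(1-\beta^\eta)\,\beta^{k\eta}\,\varepsilon. \tag{7}$$

For $\sigma_k\in[0,2]$ the operator $I-\sigma_kv_k(v_k,\cdot)_U$ has norm at most one. Hence (2) implies $\|E_{k+1}\|\le\|E_k\|+2\|r_k\|$, and (6) follows for $k+1$.

**Proof of 1), superlinear convergence:** Suppose that the algorithm does not stop, so that $d_k>0$ for all $k$. We have

$$u^k-\bar u=(u^{k+1}-\bar u)-\|s_u^k\|\,v_k,\qquad\|s_u^k\|\le2Ld_k.$$

Inserting this into (5) and using $2CL\|E_k\|\le1/2$ gives

$$d_{k+1}\le\tfrac12d_{k+1}+4CL\|E_kv_k\|\,d_k+\omega(d_k)\,d_k.$$

Therefore

$$\frac{d_{k+1}}{d_k}\le8CL\,\|E_kv_k\|+2\omega(d_k).$$

By (7) we have $\sum_k\|r_k\|^2<\infty$. Under the additional hypotheses, Lemma 3.1 shows that the right-hand side tends to zero.

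**Proof of 2):** Decrease $\delta$ until $\|F'(u)-A\|\le\varepsilon/2$ whenever $\|u-\bar u\|\le L\delta$. Then $\|B_0-F'(u^0)\|<\varepsilon/2$ implies $\|B_0-A\|<\varepsilon$, so the claim holds with $\varepsilon/2$ in place of $\varepsilon$.

**Proof of 3):** The operator $B_0-A=(B_0-F'(u^0))+(F'(u^0)-A)$ is a sum of compact operators. For affine $F$ the second summand is zero. □

*Proof of Corollary 2.2.* The two inequalities follow from Lemma 3.2 and (1). With the hypothesis on $\hat G$ they give $\|H(q^k)\|=O(\|q^k-\bar q\|)$. Conversely, (5) with $E=0$ gives $\|q^k-\bar q\|\le2C\|H(q^k)\|$ as soon as $\omega(\|q^k-\bar q\|)\le1/2$. These bounds imply the stated rates. □

## 4. Applications

We deduce the convergence rates of [7, Theorems 3.7 and 3.11]. Let $\Omega$ be a bounded Lipschitz domain of dimension at most three. The mapping properties of states and adjoint states and the gradient formulas quoted below are standard; see [12, 13].

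### 4.1. Two optimal control problems

**The semilinear elliptic problem.** Let $Q=V=Y=H_0^1(\Omega)$ and $U=L^2(\Omega)$. Given $g\in W^{1,\infty}(\Omega)$ and $y_d\in L^2(\Omega)$, define $y(u),p(u)\in Y$ by

$$-\Delta y+y^3=gu,\qquad-\Delta p+3y^2p=y-y_d.$$

Both are continuously differentiable functions of $u\in U$. For constants $\gamma>0$ and $a\le b$, we minimize $\frac12\|y(u)-y_d\|_{L^2}^2+\frac\gamma2\|u\|_U^2$ subject to $a\le u\le b$. The first order conditions take the form (P) with

$$F(u)=g\,p(u),\qquad G(q)=\max(a,\min(b,q)),\qquad\hat G(q)=\gamma q.$$

**The parabolic problem.** Let $Q=V=C([0,T])^N$, and equip $U=L^2(0,T)^N$ with the scalar product $\sum_i\alpha_i(u_i,u_i')_{L^2}$, where $\alpha_i>0$. Let

$$Y=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)).$$

Given square integrable data $g_i,y_0,y_d$ and an observation domain $\Omega_{\rm obs}\subset\Omega$, define $y(u),p(u)\in Y$ by

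$$
\begin{aligned}
y_t-\Delta y&=\textstyle\sum_ig_iu_i, & y(0)&=y_0,\\
-p_t-\Delta p&=\chi_{\Omega_{\rm obs}}(y-y_d), & p(T)&=0.
\end{aligned}
$$

Both are continuous affine maps from $U$ to $Y\hookrightarrow C([0,T];L^2(\Omega))$. The convex function $\hat f(u):=\frac12\|y(u)-y_d\|^2_{L^2((0,T)\times\Omega_{\rm obs})}$ has the gradient

$$F(u)_i=\alpha_i^{-1}\int_\Omega g_i\,p(u)\,dx.$$

Thus $F:U\to V$ is continuous and affine, and $A=F'$ is self-adjoint and positive semidefinite as an operator on $U$.

For $\mu_i\ge0$ and $a\le b$ in $L^\infty(0,T)^N$, we minimize $\hat f(u)+\frac12\|u\|_U^2+\sum_i\mu_i\|u_i\|_{L^1}$ subject to $a\le u\le b$. Put $c_i:=\mu_i/\alpha_i$ and $G(q)_i(t):=\psi_i(t,q_i(t))$, where

$$\psi_i(t,x):=\max\big(a_i(t),\min\big(b_i(t),\operatorname{sign}(x)\max(|x|-c_i,0)\big)\big).$$

Then $G$ is the proximal mapping of the $L^1$ term together with the constraints, and the unique minimizer is characterized by $\bar u=G(-F(\bar u))$. Hence $\bar q:=-F(\bar u)$ is the unique solution of (P) with $\hat G(q)=q$. This is equation [7, (21)] with its $i$-th component divided by $\alpha_i$.

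The function $\psi_i(t,\cdot)$ is continuous and piecewise affine with slopes $0$ and $1$. Its kinks lie in the finite set

$$Z_i(t):=\{\pm c_i,\ a_i(t)\pm c_i,\ b_i(t)\pm c_i\}.$$

Let $\partial G(q)$ consist of the componentwise multiplications by measurable functions $m_i:(0,T)\to[0,1]$ that equal $\partial_x\psi_i(t,q_i(t))$ whenever $q_i(t)\notin Z_i(t)$. This set contains the generalized derivative used in [7]. Let $\partial\hat G:=\{I\}$.

### 4.2. Convergence results

**Lemma 4.1.** *The parabolic problem satisfies Assumption 1.*

*Proof.* Only the semismoothness of $G$ and the uniform invertibility need an argument. Both are known in related settings; compare [13] and [9, Section 3].

For $M\in\partial G(\bar q+h)$, the $i$-th component of $G(\bar q+h)-G(\bar q)-Mh$ is bounded by $\|h\|_\infty$. It vanishes at $t$ unless some $z\in Z_i(t)$ satisfies $0<|z-\bar q_i(t)|\le\|h\|_\infty$. These exceptional sets decrease to the empty set as $\|h\|_\infty\downarrow0$, so their measures tend to zero. The remainder is therefore $o(\|h\|_\infty)$ in $U$, uniformly in $M$.

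Next write $M=S^2$, where $S$ is multiplication by $(\sqrt{m_i})_i$, a self-adjoint contraction on $U$. Since $SAS$ is positive semidefinite, $I+SAS$ has an inverse on $U$ of norm at most one. Multiplying out shows that

$$(I+AM)^{-1}=I-AS(I+SAS)^{-1}S\qquad\text{on }V.$$

This is bounded independently of $M$, because $A\in\mathcal L(U,V)$ and $V\hookrightarrow U$. □

**Theorem 4.2.** *Consider either the parabolic problem, or the elliptic problem with a root $\bar q$ at which Assumption 1 holds.*

1) *Part 1) of Theorem 2.1 holds with the initial condition $\|B_0-F'(u^0)\|<\varepsilon$.*
2) *Each $u^k$ is feasible, and $|u^k-\bar u|\le|q^k-\bar q|$ holds componentwise almost everywhere.*
3) *Let $q^k\to\bar q$ q-linearly (q-superlinearly). Then $(y(u^k))$ and $(p(u^k))$ converge r-linearly (r-superlinearly) in $Y$, and so does $(u^k)$ in every $L^s$ into which $Q$ embeds. Moreover, $H(q^k)\to0$ r-linearly (q-superlinearly).*

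*Proof.* Since $F$ is continuously differentiable, 1) follows from Theorem 2.1 and Lemma 4.1. Part 2) holds because $G$ acts pointwise by 1-Lipschitz functions with values between the bounds. Part 3) follows from 2), the local Lipschitz continuity of $y$ and $p$, and Corollary 2.2. □

## 5. Conclusions

We have proved the local convergence theorem of Mannel and Rund under its original assumptions. One estimate for a single step gives linear convergence and reduces superlinear convergence to $E_kv_k\to0$. For update parameters in a compact subset of $(0,2)$ and a compact initial error, all the operators $E_k$ are restrictions of one compact operator composed with reflections. The required limit is then read off from identity (4).
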